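# A short proof of the convergence rates in conditional functional principal components analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives a short, self-contained proof of almost sure rates for Cardot's kernel estimators of the conditional mean and covariance of a random function, at a fixed value of a real covariate. The observations are i.i.d., the curves are fully observed and bounded in $L^2$, the first two conditional moments are Hölder continuous, and the design density is bounded from below. One application of Markov's inequality controls the bias, the fluctuation and the random denominator together. No density estimate is needed and no concentration inequality is quoted. Cardot's rate for the mean is recovered as stated. His rate for the covariance omits a bias term and is false for some Hölder exponents and bandwidths. We prove a corrected rate, deduce the stated one for every choice of exponents and bandwidths for which it is true, and give a counterexample for all other choices.

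**Keywords:** almost sure convergence, conditional covariance, exponential inequality, Hilbert space, kernel smoothing, random functions.

## 1 Introduction

Functional principal components analysis summarizes a sample of curves by its mean and by the leading eigenfunctions of its covariance operator (see *e.g.* Dauxois *et al.*, 1982; Ramsay & Silverman, 2005). When a real covariate $X$ is recorded along with each curve $Y$, both may vary with $X$. Cardot (2006) proposed to estimate the conditional mean $\mu(x)$ and the conditional covariance $\gamma(x)$ by kernel smoothers $\widetilde\mu(x)$ and $\widetilde\gamma(x)$, with bandwidths $h_1$ and $h_2$. His main result, Theorem 1, concerns bounded curves whose first and second conditional moments are Hölder continuous with exponents $\beta$ and $\alpha$. It states that, almost surely,

$$\|\widetilde\mu(x)-\mu(x)\|=O\left(h_1^\beta+\Big(\frac{\log n}{nh_1}\Big)^{1/2}\right) \tag{1}$$

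and

$$\|\widetilde\gamma(x)-\gamma(x)\|=O(R_n),\qquad R_n=h_1^\beta+h_2^\alpha+\Big(\frac{\log n}{n\min(h_1,h_2)}\Big)^{1/2}. \tag{2}$$

The proofs of such rates that we know follow two routes. Cardot (2006) writes the smoother as a quotient. He quotes the almost sure rate of the kernel density estimator for the denominator, computes the bias of the numerator, and bounds its fluctuation by the Hilbert space inequality of Yurinskiĭ (1976).

The second route conditions on the design and splits the error into a bias and a weighted sum of centered noises. One concentration argument is needed for this sum, and another for the number of observations near $x$. Lian (2012) proceeds in this way for Hilbert-valued, possibly dependent, responses, using Bernstein's inequality for martingales. Bettinger *et al.* (2025) use the same splitting for local averages of real responses.

The purpose of this note is to replace these separate steps by a single one. We neither center the observations nor estimate the denominator. We show instead that a smoothed norm of the weighted sum of errors, minus a small multiple of the total weight, has an exponential moment that decreases with each new observation. The computation takes a few lines and rests on two scalar inequalities,

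$$\sqrt{a^2+b}\le a+\frac{b}{2a}\quad(a>0,\ b\ge -a^2),\qquad e^t\le 1+t+t^2\quad(|t|\le1). \tag{3}$$

The covariance is then handled by the usual formula for a change of center in a variance. The proof needs no smoothness of the design density, and it covers the endpoints of the design interval.

The ingredients have earlier sources. Exponential moments of a smooth function of the norm underlie the inequalities of Pinelis (1994). The smoothed norm $(1+\|\cdot\|^2)^{1/2}$ is borrowed from exit estimates for Hilbert-valued diffusions (Chow & Menaldi, 1990). Rakhlin & Sridharan (2017) also pass from vectors to scalars by a deterministic inequality. Moving a random denominator into the exponent is familiar for martingale ratios (de la Peña, 1999; Howard *et al.*, 2020). Our contribution is to combine these ideas into one direct argument for an uncentered weighted mean, not to sharpen the known tail bounds.

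One qualification is unavoidable: **the bound (2) is false in the generality in which it was stated.** A term $h_2^\beta$ appears in equation (30) of Cardot (2006), and is replaced by $h_2^\alpha$ in his equations (34) and (35). We prove a corrected bound under his hypotheses. We then show that (2) holds for all distributions satisfying them if and only if $\beta>1$ or $h_2^\beta=O(R_n)$. This condition is met whenever $\alpha\le\beta$ or $h_2=O(h_1)$.

Section 2 recalls the estimators. The rates are stated in section 3, and the counterexample in section 4. Section 5 contains two remarks. All proofs are in the appendix.

## 2 Conditional moments and their estimators

Let $T$ be a compact interval of positive length, and put $H=L^2(T)$ and $\mathcal H=L^2(T\times T)$. For $a,b\in H$ we write $(a\otimes b)(s,t)=a(s)b(t)$ and $a^{\otimes2}=a\otimes a$, so that $\|a\otimes b\|_{\mathcal H}=\|a\|_H\|b\|_H$. Subscripts on norms are dropped when the space is clear.

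### 2.1 The conditional mean and covariance

The pairs $(X_i,Y_i)$, $i\ge1$, are independent copies of $(X,Y)$, where $X$ takes values in a compact interval $I$ and $Y$ takes values in $H$. Define

$$\mu(x)=\mathbb E(Y\mid X=x),\qquad r_2(x)=\mathbb E(Y^{\otimes2}\mid X=x),\qquad \gamma(x)=r_2(x)-\mu(x)^{\otimes2}.$$

The conditional principal components come from the eigenfunctions of the integral operator with kernel $\gamma(x)$.

### 2.2 Kernel estimators

Given a kernel $K$ and a bandwidth $h>0$, set

$$w_i(x,h)=\frac{K((X_i-x)/h)}{\sum_{\ell=1}^nK((X_\ell-x)/h)}.$$

If the denominator vanishes we take $w_i=1/n$. The proof will show that, almost surely, this happens for only finitely many $n$. The estimators of Cardot (2006) are

$$\widetilde\mu(x)=\sum_{i=1}^nw_i(x,h_1)Y_i,\qquad \widetilde\gamma(x)=\sum_{i=1}^nw_i(x,h_2)\big(Y_i-\widetilde\mu(x)\big)^{\otimes2}.$$

## 3 Some convergence properties

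We work under the following hypotheses, in which $\alpha,\beta>0$.

(H.1) $\|\mu(z)-\mu(z')\|_H\le c_1|z-z'|^\beta$ for all $z,z'\in I$.

(H.2) $\|Y\|_H\le c_2<\infty$.

(H.3) $X$ has a density which is at least $f_0>0$ on $I$.

(H.4) $K$ is a bounded, even probability density which vanishes outside some interval $[-A,A]$.

(H.5) $\|r_2(z)-r_2(z')\|_{\mathcal H}\le c_3|z-z'|^\alpha$ for all $z,z'\in I$.

These are Cardot's hypotheses, including the boundedness of $K$ from his section 2.2, except that (H.3) is weaker. He requires a strictly positive Hölder density on $I$, and such a density is bounded from below by compactness.

As in his theorem, the bandwidths are arbitrary deterministic sequences satisfying

$$h_j\to0,\qquad \rho_j:=\Big(\frac{\log n}{nh_j}\Big)^{1/2}\to0,\qquad j=1,2. \tag{4}$$

**Theorem 1** *Suppose that (H.1)–(H.5) and (4) hold. For each fixed $x\in I$,*

$$\|\widetilde\mu(x)-\mu(x)\|_H=O\big(h_1^\beta+\rho_1\big)\quad a.s.$$

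*and*

$$\|\widetilde\gamma(x)-\gamma(x)\|_{\mathcal H}=O\Big(h_2^\alpha+h_2^\beta+\rho_2+\big(h_1^\beta+\rho_1\big)^2\Big)\quad a.s. \tag{5}$$

The first assertion is (1). The second contains the missing term $h_2^\beta$. It is sharper than (2) in its dependence on $h_1$, since the error of $\widetilde\mu(x)$ enters only through its square.

**Corollary 1** *Under the hypotheses of Theorem 1, the bound (2) holds provided that*

$$\beta>1\quad\text{or}\quad h_2^\beta=O(R_n). \tag{6}$$

*In particular, it holds if $\alpha\le\beta$ or if $h_2=O(h_1)$.*

The probabilistic part of the proof is the following lemma. The vectors in it need not be centered, and they may depend on their weights.

**Lemma 1** *Let $(k_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(k,Z)$, where $0\le k\le1$ and $Z$ takes values in the closed unit ball of a real separable Hilbert space. Put $p=\mathbb Ek$. If $0<\epsilon\le1/6$ and $\|\mathbb E(kZ)\|\le\epsilon p$, then*

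$$P\left[\Big\|\sum_{i=1}^nk_iZ_i\Big\|\ge7\epsilon\sum_{i=1}^nk_i\right]\le\exp(1-np\epsilon^2).$$

## 4 A counterexample

We now show that condition (6) cannot be weakened. Let $0<\beta\le1$, let $X$ be uniform on $[-1,1]$, and fix a unit vector $\psi\in H$. Consider the model

$$Y=\eta\,\psi,\qquad \eta\in\{-1,1\},\qquad \mathbb E(\eta\mid X=z)=\frac{1+|z|^\beta}{2}. \tag{7}$$

Hypotheses (H.1) and (H.2) hold, and (H.3) holds even in Cardot's stronger form. Since $r_2(z)=\psi^{\otimes2}$ is constant, (H.5) holds for every $\alpha>0$.

**Theorem 2** *Let $\alpha>0$ and $0<\beta\le1$, and suppose that (H.4) and (4) hold. In model (7),*

$$\|\widetilde\gamma(0)-\gamma(0)\|_{\mathcal H}=\kappa h_2^\beta+O(R_n)\quad a.s.,\qquad\text{where }\ \kappa=\frac12\int|u|^\beta K(u)\,du>0.$$

*Hence, whenever (6) fails, the bound (2) fails in this model at $x=0$ with probability one.*

For instance, take $\alpha=1$, $\beta=1/2$, $h_1=n^{-1/2}$ and $h_2=n^{-1/3}$. Then $R_n$ is of order $n^{-1/4}(\log n)^{1/2}$, whereas the error is almost surely asymptotic to $\kappa n^{-1/6}$.

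## 5 Concluding remarks

Cardot (2006) obtains rates for the conditional eigenvalues and eigenfunctions from deterministic perturbation bounds, which are linear in $\|\widetilde\gamma(x)-\gamma(x)\|_{\mathcal H}$. That step is unaffected. Under his assumption of distinct positive eigenvalues, it transfers the rate (5) to the eigenvalues and to each suitably signed eigenfunction.

Our proof uses the design density only to show that the expected weight $p$ is at least a constant times $h$. Suppose instead that $X$ takes values in a separable metric space, that (H.1) and (H.5) hold for its distance $d$, and that the weights are built from $K(d(X_i,x)/h)$. With (H.2) and (H.4) unchanged, the same proof gives Theorem 1 without (H.3), once $nh_j$ is replaced by $n\,\mathbb EK(d(X,x)/h_j)$ in (4).

## Appendix: Proofs

**Proof of Lemma 1.**

Let $\phi(v)=(1+\|v\|^2)^{1/2}$. Fix a vector $v$ and put $u=v/\phi(v)$, so that $\|u\|\le1$. We have $\phi(v+\epsilon kZ)^2\le\phi(v)^2+2\epsilon k\langle v,Z\rangle+\epsilon^2k$. Since $\phi(v)\ge1$, the first inequality in (3) gives

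$$\phi(v+\epsilon kZ)-\phi(v)-7\epsilon^2k\ \le\ \epsilon k\big(\langle u,Z\rangle-6\epsilon\big)=:\xi .$$

By hypothesis $\mathbb E\xi\le\epsilon^2p-6\epsilon^2p$. Also $|\xi|\le2\epsilon k\le1$, so $\mathbb E\xi^2\le4\epsilon^2p$. The second inequality in (3) yields, for every $v$,

$$\mathbb Ee^{\xi}\le1-5\epsilon^2p+4\epsilon^2p\le e^{-p\epsilon^2}.$$

Now define

$$M_j=\exp\Big\{\phi\Big(\epsilon\sum_{i\le j}k_iZ_i\Big)-7\epsilon^2\sum_{i\le j}k_i\Big\},\qquad M_0=e.$$

Conditioning on the first $j-1$ pairs and taking $v=\epsilon\sum_{i<j}k_iZ_i$ above, we get $\mathbb EM_j\le e^{-p\epsilon^2}\mathbb EM_{j-1}$. Hence $\mathbb EM_n\le\exp(1-np\epsilon^2)$. On the event in the lemma $M_n\ge1$, because $\phi(v)\ge\|v\|$. Markov's inequality gives the result. ∎

**Proof of Theorem 1.**

Let $h$ be $h_1$ or $h_2$, and let $(W,m,\theta)$ be either $(Y,\mu,\beta)$ or $(Y^{\otimes2},r_2,\alpha)$. By (H.2) there is a constant $B>0$ with $\|W-m(x)\|\le B$. Put

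$$k=\frac{K((X-x)/h)}{\sup K},\qquad Z=\frac{W-m(x)}{B},\qquad p=\mathbb Ek.$$

For small $h$, one of the intervals $[x-Ah,x]$ and $[x,x+Ah]$ lies in $I$. So (H.3) and (H.4) give $p\ge f_0h/(2\sup K)$. Moreover $k=0$ unless $|X-x|\le Ah$, so (H.1) or (H.5) gives

$$\|\mathbb E(kZ)\|=B^{-1}\big\|\mathbb E\big[k\,(m(X)-m(x))\big]\big\|\le Ch^\theta p,$$

with $C$ independent of $n$.

Take $\epsilon_n=Ch^\theta+(2\log n/(np))^{1/2}$, which tends to zero by (4). For large $n$, Lemma 1 applies and its bound is at most $e/n^2$. By the Borel-Cantelli lemma, almost surely $\|\sum_ik_iZ_i\|<7\epsilon_n\sum_ik_i$ for all large $n$. This strict inequality forces $\sum_ik_i>0$. Dividing by this sum, we obtain

$$\Big\|\sum_{i=1}^nw_i(x,h)W_i-m(x)\Big\|=O(\epsilon_n)=O\left(h^\theta+\Big(\frac{\log n}{nh}\Big)^{1/2}\right)\quad a.s. \tag{8}$$

The case $W=Y$, $h=h_1$ is the first assertion.

For the second, omit the argument $x$ and set $\breve\mu=\sum_iw_i(x,h_2)Y_i$ and $\widetilde r_2=\sum_iw_i(x,h_2)Y_i^{\otimes2}$. Since the weights sum to one, expanding the definition of $\widetilde\gamma$ gives

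$$\widetilde\gamma-\gamma=(\widetilde r_2-r_2)-(\breve\mu^{\otimes2}-\mu^{\otimes2})+(\breve\mu-\widetilde\mu)^{\otimes2}. \tag{9}$$

The middle difference equals $\breve\mu\otimes(\breve\mu-\mu)+(\breve\mu-\mu)\otimes\mu$. Therefore

$$\|\widetilde\gamma-\gamma\|\le\|\widetilde r_2-r_2\|+(c_2+\|\mu\|)\,\|\breve\mu-\mu\|+2\|\breve\mu-\mu\|^2+2\|\widetilde\mu-\mu\|^2 .$$

By (8), almost surely, the first term is $O(h_2^\alpha+\rho_2)$, the next two are $O(h_2^\beta+\rho_2)$, and the last is $O((h_1^\beta+\rho_1)^2)$. This is (5). ∎

**Proof of Corollary 1.**

Every term in (5), except possibly $h_2^\beta$, is $O(R_n)$. This settles the case $h_2^\beta=O(R_n)$.

If $\beta>1$, then (H.1) shows that $\mu$ has zero derivative on $I$, so $\mu$ is constant. Theorem 1 then applies with $\max(\alpha,\beta)$ in place of $\beta$, and every term of the resulting bound is $O(R_n)$. ∎

**Proof of Theorem 2.**

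Define $k$ and $p$ as in the proof of Theorem 1, with $x=0$. When $Ah\le1$, a change of variable gives

$$\mathbb E(kY)/p=\big(\tfrac12+\kappa h^\beta\big)\psi .$$

The vector $Z=(Y-\mathbb E(kY)/p)/2$ satisfies $\|Z\|\le1$ and $\mathbb E(kZ)=0$. Apply Lemma 1 with $\epsilon=(2\log n/(np))^{1/2}$, and then the Borel-Cantelli lemma, for $h=h_1$ and for $h=h_2$. This gives

$$\widetilde\mu=\big(\tfrac12+d_1\big)\psi,\qquad\breve\mu=\big(\tfrac12+d_2\big)\psi,\qquad d_j=\kappa h_j^\beta+O(\rho_j)\quad a.s.$$

In this model $\widetilde r_2=r_2$ and $\mu(0)=\psi/2$, so (9) becomes

$$\widetilde\gamma(0)-\gamma(0)=\big\{-d_2+d_1(d_1-2d_2)\big\}\,\psi^{\otimes2}.$$

Almost surely, $d_1=O(R_n)$, $d_2=\kappa h_2^\beta+O(R_n)$, and both tend to zero. Taking norms gives the stated formula.

Finally, if (6) fails, then $\beta\le1$ and the deterministic sequence $h_2^\beta/R_n$ is unbounded. Hence $\|\widetilde\gamma(0)-\gamma(0)\|_{\mathcal H}/R_n$ is almost surely unbounded. ∎
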